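# Frame Slotted Aloha without Backlog Information: The Full Stability Region in Frames and a log\* Law in Slots

Claude

*Autonomous unpublished manuscript*

**Abstract**—Known stability results for Frame Slotted Aloha (FSA) set the frame length from the backlog or from an estimate of it. We determine what remains possible when the frame lengths are *blind*, that is, independent of the traffic and of the channel outcomes. The receiver decodes up to $M$ packets per slot. The numbers of arrivals per slot are i.i.d. with finite variance, and they can both vanish and exceed $M$. The load $\rho<1$ is measured against the stability limit for known backlog.

We first construct one blind Markov generator of frame lengths, the same for every $M$ and every such arrival law, for which the chain of backlog and generator state at frame boundaries is ergodic. We then find the price of blindness in slot time. If the arrivals also have an exponential moment, the best expected fraction of the first $T$ slots with backlog at most a fixed $b$ is $\Theta((1-\rho)^{\log^*T})$. This fraction tends to exactly $(1-\rho)^k$ when $b$ grows faster than the $(k+1)$-fold logarithm of $T$ and slower than the $k$-fold logarithm. The impossibility halves of these laws need no exponential moment. Finally, a stabilising blind generator must have infinite mean frame length and cannot be i.i.d.

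## I. Introduction

### A. Context and Motivation

In FSA, time is cut into frames, and each waiting packet is sent in one randomly chosen slot of each frame. Yu and Chen [1] studied the Markov chain formed by the backlog $h$ at frame boundaries when the frame length $L$ is tied to $h$. If $h/L\to\alpha$, their chain is ergodic for arrival rates below an explicit throughput $\Phi(\alpha)$ and nonergodic above it. It is also nonergodic if $h/L$ tends to zero or to infinity. Read as a design rule, this says that the receiver must keep track of the backlog.

We ask how far this requirement can be weakened, and we take the extreme case in which all frame lengths are drawn before the system starts. A packet still learns whether it has been delivered, but nothing that happens on the channel affects the frames.

The answer depends on how time is counted. Counted in frames, as in [1], backlog information is unnecessary throughout the stability region. Counted in slots, it is indispensable at every positive load, although the loss from not having it develops extremely slowly.

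### B. Summary of Contributions

We assume i.i.d. finite-variance arrivals that can both vanish and exceed the reception capability $M$, and a load $\rho=\Lambda/\max\Phi<1$, where $\Lambda$ is the arrival rate.

- We give an explicit blind generator for which FSA is ergodic at frame boundaries. It uses neither $M$ nor the arrival law.
- We prove that every blind schedule loses a fraction $\rho$ of the remaining time at each of the backlog scales $\ln T,\ \ln\ln T,\dots$ over a horizon of $T$ slots.
- For light-tailed arrivals we construct schedules that match this bound. The optimal fraction of slots with backlog at most $b$ is thereby determined up to constant factors, uniformly in $T$ and $b$.
- We show that a stabilising blind generator needs both memory and an infinite mean frame length.

### C. Paper Organisation

Section II reviews earlier work, Section III sets up the model and Section IV states the results. Section V proves stability in frames and Section VI proves the limits in slots. Section VII concludes. Two auxiliary lemmas are proved in the appendices.

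## II. Related Work

**FSA driven by the backlog.** Schoute [2] proposed adapting the frame length to a backlog estimate. The stability region for known backlog, with single packet reception (SPR) or multipacket reception (MPR), is the subject of [1]. Yu *et al.* [3] stabilised FSA with an estimator, and İnce and Uysal [4] studied framed schemes with delayed feedback. For slotted Aloha, stabilising controls are given in [5], in [6] for MPR, and in [7] for success/nonsuccess feedback. All these controls observe the backlog or the channel.

**Access without channel observation.** With fixed parameters, Aloha can work for a long time before it jams [8], and it is ultimately unstable [9]. Aldous [10] proved that binary exponential backoff is unstable. Goldberg and Lapinskas [11] extended this to every backoff protocol, in which a packet's sending probability depends on its own collision count.

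In contrast, Goldberg, MacKenzie, Paterson and Srinivasan [12] obtained constant expected delay for Poisson rates below $1/e$, using a global clock together with each packet's arrival time. Cai *et al.* [13] use the same two pieces of information against adversarial arrivals. Blind FSA has a global clock but treats all waiting packets alike, so neither the negative nor the positive results cover it.

**Borrowed ideas.** Clearing a batch of unknown size with decreasing windows is the sawtooth idea of [14], [15]. A hierarchy of time scales on a common clock appears in [12], and a common cycle through guesses of the contention appears in [13]. The principle that a rare burst starts a self-sustaining jam is standard in instability proofs such as [10].

To our knowledge, neither the ergodicity of blind FSA nor its optimal slot-time behaviour has been established before.

## III. System Model

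### A. Random access model

Frame $i\ge0$ consists of the $L_i\ge1$ slots $t_i+1,\dots,t_{i+1}$, where $t_0=0$. Every packet present at time $t_i$ chooses one of these slots uniformly and independently. A slot chosen by at most $M$ packets delivers all of them, and any other slot delivers none. SPR is the case $M=1$. Packets that arrive during a frame first contend in the next one.

Let $Y_t$ be the number of packets in the system at the end of slot $t$, including those waiting for the next frame. Put $X_i=Y_{t_i}$. The throughput function of [1] is

$$\Phi(\alpha)=\sum_{x=1}^{M}e^{-\alpha}\frac{\alpha^x}{(x-1)!}.$$

Let $\Phi^*$ be its maximum and $\alpha^*>0$ a maximiser. For SPR, $\Phi^*=1/e$.

### B. Traffic model

The numbers of arrivals in the slots are independent copies of a variable $A$ with mean $\Lambda$. **Throughout the paper** we assume

$$\operatorname{Var}A<\infty,\qquad P(A=0)>0,\qquad a:=P(A>M)>0,\qquad \Lambda<\Phi^*. \tag{1}$$

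The condition $a>0$ excludes traffic that frames of length one would serve without any collision. We put $\rho=\Lambda/\Phi^*$ and $\eta=\Phi^*-\Lambda$.

The arrivals are *light-tailed* if $Ee^{\theta A}<\infty$ for some $\theta>0$. Poisson arrivals with $0<\Lambda<\Phi^*$ satisfy all these conditions.

### C. Blind schedules

A *blind schedule* is a sequence $(L_i)$, possibly random, that is independent of the arrivals and of the slot choices. A *blind generator* is a blind schedule of the form $L_i=\ell(J_i)$, where $(J_i)$ is a Markov chain on a countable set.

The letters $c,C$ denote positive constants that depend only on $M$ and the law of $A$, and they may change from line to line. We write $\ln^{(k)}$ for the $k$-fold logarithm, and $\log^*y$ for the least $k\ge0$ with $\ln^{(k)}y\le1$.

## IV. Main Results

We address three questions.

- **Q1:** Can a blind generator stabilise FSA?
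- **Q2:** How well can a blind schedule perform slot by slot?
- **Q3:** What must a stabilising blind generator look like?

The first definition is the criterion of [1], with the controller's state included in the chain.

**Definition 1.** A blind generator *stabilises* FSA if the chain $(X_i,J_i)$ has a positive recurrent aperiodic class that is reached almost surely from every initial state.

**Definition 2.** Given an integer $b\ge0$, slot $t$ is *good* if $Y_t\le b$. For a system that starts empty, let

$$F(T,b)=\sup_{\text{blind schedules}}\ \frac1T\sum_{t=1}^TP(Y_t\le b).$$

The schedule may depend on $T$, $b$, $M$ and the law of $A$. By conditioning on it, we may restrict the supremum to deterministic schedules.

### A. Results in frames

The *countdown generator* has states $j\ge1$ and frame lengths

$$\ell_j=\lceil\exp(j^{3/4})\rceil .$$

From a state $j\ge2$ it moves to $j-1$. From state $1$ it jumps to a fresh copy of a variable $J$ with $P(J\ge j)=j^{-2}$. We call the frames between two jumps a *sweep*.

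**Theorem 1.** *The countdown generator stabilises FSA for every $M\ge1$ and every arrival law satisfying (1).*

**Remark 1.** The range $\Lambda<\Phi^*$ is the largest region obtained in [1] with exact knowledge of the backlog, although [1] asks only for a finite mean. There is no conflict with the instability results of [1], which concern frame lengths that are functions of the backlog.

### B. Results in slots

**Theorem 2.** *Assume (1), fix $k$, and let $T\to\infty$.*

1. *If $k\ge1$ and $b_T/\ln^{(k)}T\to0$, then $\limsup F(T,b_T)\le(1-\rho)^k$.*
2. *If the arrivals are light-tailed, $k\ge0$ and $b_T/\ln^{(k+1)}T\to\infty$, then $\liminf F(T,b_T)\ge(1-\rho)^k$.*
3. *For large $T$, the infimum of $T^{-1}\sum_{t\le T}EY_t$ over blind schedules, starting empty, is at least $c\ln T$. For light-tailed arrivals it is at most $C\ln T$.*

**Remark 2.** For light-tailed arrivals, parts 1 and 2 give

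$$F(T,b_T)\to(1-\rho)^k\qquad\text{whenever}\quad \ln^{(k+1)}T\ll b_T\ll\ln^{(k)}T .$$

For example, take SPR with Poisson rate $0.1$. Then $(1-\rho)^2>1/2>(1-\rho)^3$. The best mean backlog has order $\ln T$, while the best median backlog has order $\ln\ln\ln T$.

**Theorem 3.** *Assume (1) and let $D(T,b)=\max(\log^*T-\log^*b,\,0)$. For all $T\ge1$ and $b\ge0$,*

$$F(T,b)\le C(1-\rho)^{D(T,b)} .$$

*If the arrivals are light-tailed, then also*

$$F(T,b)\ge c(1-\rho)^{D(T,b)} ,$$

*and for each $b$ a single infinite schedule attains this lower bound for all large $T$.*

**Remark 3.** In particular, $F(T,b)\to0$ for each fixed $b$, however small the load. Compare the rule $L=\max(1,\lceil h/\alpha^*\rceil)$, which knows the backlog $h$. Its drift is at most $-ch$ for large $h$, so its stationary mean frame length is finite and it leaves the system empty in a positive fraction of slots.

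Theorems 1 and 3 are compatible because Definition 1 gives long and short frames the same weight. The last result shows that two features of the countdown generator cannot be removed.

**Theorem 4.** *Assume (1). If a blind generator stabilises FSA, then its stationary mean frame length is infinite, and its frame lengths are not i.i.d.*

## V. Stability Analysis in Frames

### A. Monotonicity and one-frame estimates

**Lemma 1.** *Two systems with the same frames and arrivals, and with initial backlogs $h\le h'$, can be coupled so that $Y_t\le Y'_t$ for all $t$.*

*Proof.* Regard the packets of the first system as a subset of those of the second, and give common packets the same slot choices. A slot with more than $M$ packets in the first system also has more than $M$ in the second. So the inclusion is preserved slot by slot. ∎

**Lemma 2.** *Let a frame of length $L$ start with $h$ packets. Let $S$ be the number delivered, $N$ the number of arrivals, and $\Delta=N-S$. Then*

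$$|ES-L\Phi(h/L)|\le M,\qquad ES\le M2^MLe^{-h/(2L)} . \tag{2}$$

*There is a constant $v\ge1$, independent of $h$ and $L$, such that*

$$\operatorname{Var}\Delta\le vL,\qquad Ee^{-\theta(\Delta-E\Delta)}\le e^{vL\theta^2}\quad(0\le\theta\le1/v). \tag{3}$$

*For light-tailed arrivals, $v$ can be chosen so that in addition*

$$P(\Delta\ge E\Delta+\epsilon L)\le e^{-\epsilon^2L/(4v)}\quad(0<\epsilon\le1). \tag{4}$$

*Moreover, $|\Phi'|\le M$.*

The proof is in Appendix A.

### B. Ergodicity of the countdown generator

A sweep that starts high enough carries any backlog down. A sweep that starts too low adds to the backlog. We show that the expected gain from the first kind exceeds the expected damage from the second.

*Proof of Theorem 1.* Put $\beta_j=\lfloor\alpha^*\ell_j\rfloor$ and $s_j=\ell_1+\dots+\ell_j$. For each real $r$,

$$\sum_{j\le n}j^r\ell_j\le C_r\,n^{r+1/4}\ell_n , \tag{5}$$

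because the increments of $n^{r+1/4}\exp(n^{3/4})$ are asymptotic to $\frac34n^r\ell_n$.

Let $u_j(h)$ be the expected backlog after the frames $\ell_j,\ell_{j-1},\dots,\ell_1$, starting from $h$ packets. By Lemma 1 it is nondecreasing in $h$. Ignoring departures gives

$$u_j(h)\le h+\Lambda s_j . \tag{6}$$

**Step 1: sweeps that start high enough.** Start a frame of length $\ell_j$ with $\beta_j$ packets, and let $X'$ be the backlog after it. We have $\beta_j-\beta_{j-1}=o(\ell_j)$ and $\Phi(\beta_j/\ell_j)\to\Phi^*$. So (2) gives

$$EX'\le\beta_{j-1}-\eta\ell_j/2$$

for all large $j$.

Put $\xi=X'-EX'$. On the event $X'>\beta_{j-1}$ we have $\xi>\eta\ell_j/2$ and $X'\le\beta_{j-1}+\xi$. By (3),

$$P(\xi>\eta\ell_j/2)\le\frac{4v}{\eta^2\ell_j},\qquad E[\xi;\,\xi>\eta\ell_j/2]\le\frac{2v}{\eta}.$$

Apply (6) on that event and monotonicity on its complement. With (5), this yields

$$u_j(\beta_j)\le u_{j-1}(\beta_{j-1})+\frac{4v(\beta_{j-1}+\Lambda s_{j-1})}{\eta^2\ell_j}+\frac{2v}{\eta}\le u_{j-1}(\beta_{j-1})+Cj^{1/4}.$$

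Hence $u_j(\beta_j)\le Cj^{5/4}$ for all $j$. Since $P(J=j)\le2j^{-3}$, it follows that $Eu_J(\beta_J)<\infty$.

**Step 2: drift over a sweep.** Let $W_n$ be the backlog at the start of the $n$th sweep. These variables form a Markov chain. Given $h$, let $g$ be the least index with $\beta_g\ge h$. For large $h$ we have $\ell_{g-1}\le h/\alpha^*$.

Use (6) when $J<g$ and Step 1 when $J\ge g$. By (5),

$$
\begin{aligned}
E[W_{n+1}\mid W_n=h]&\le h(1-g^{-2})+2\Lambda\sum_{j<g}j^{-3}s_j+Eu_J(\beta_J)\\
&\le h-hg^{-2}+Chg^{-5/2}+C .
\end{aligned}
$$

As $h\to\infty$, we have $g\to\infty$ and $g=O((\ln h)^{4/3})$. The drift therefore tends to $-\infty$. It is finite at every state.

**Step 3: ergodicity.** From any $h$, the chain $(W_n)$ can move to $0$ in one step. It suffices that $\ell_J\ge h$, that the packets choose distinct slots, and that nothing arrives during the sweep. By Foster's criterion, state $0$ is positive recurrent and is reached almost surely from every state.

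Let $J^{(n)}$ be the initial generator state of sweep $n$. It is independent of $W_n$ and of the past, so $(0,1)$ is positive recurrent for the chain $(W_n,J^{(n)})$ and is reached almost surely.

Sweep $n$ has $J^{(n)}$ frames, and $EJ<\infty$. By Wald's identity, the mean return time to $(0,1)$ is also finite when counted in frames. Finally, $(X_i,J_i)$ can move from $(0,1)$ to itself in one step, which gives aperiodicity. ∎

## VI. Performance Limits in Slots

We prove two matching recursions. Each says that replacing the horizon by its exponential multiplies the fraction of good slots by about $1-\rho$.

### A. A bound for every blind schedule

A jammed system delivers almost nothing in short frames. To recover from jams, a schedule must therefore give about a fraction $\rho$ of its time to long frames, and almost no slot of a long frame is good. Put

$$\bar F(n,b)=\sup_{m\ge n}F(m,b).$$

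**Lemma 3.** *There are constants $\epsilon_1,C_1>0$ with the following property. If $0<\epsilon\le\epsilon_1$, $n\ge b+M$ is an integer and $T\ge\exp(C_1n/\epsilon^2)$, then*

$$\bar F(T,b)\le(1-\rho)\bar F(n,b)+C_1\epsilon .$$

*Proof.* It suffices to bound $F(T,b)$ for every such $T$. Fix a deterministic schedule. Choose $\epsilon_1$ so small that every $\epsilon\le\epsilon_1$ satisfies

$$\epsilon\le\Lambda/4,\qquad \epsilon<1/(M+1),\qquad M2^Me^{-1/(2\epsilon)}\le\epsilon .$$

Set $K=n/\epsilon$, $x=\lceil K/\epsilon\rceil$ and $\lambda=\Lambda-2\epsilon$. Call a frame *long* if it has more than $K$ slots, and *short* otherwise.

**Step 1: a deterministic comparison queue.** Let $Z_0=0$. Let $Z_t-Z_{t-1}$ equal $\lambda$ in a short frame and $\lambda-\Phi^*<0$ in a long frame. Define

$$Q_t=Z_t-\min_{u\le t}Z_u .$$

By (2), a long frame of length $L$ delivers at most $(\Phi^*+\epsilon)L$ packets on average. A short frame that starts with at least $x$ packets delivers at most $\epsilon L$ on average. Thus, for $h\ge x$,

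$$E[X_{i+1}-X_i\mid X_i=h]\ge Z_{t_{i+1}}-Z_{t_i}+\epsilon L_i . \tag{7}$$

**Step 2: a high comparison queue forces a jam.** Put

$$d=\lambda(K+2x),\qquad R=\lceil Ka^{-2x}\rceil,\qquad H=(R+1)d .$$

We claim that

$$Q_{t_i}\ge H\quad\Longrightarrow\quad P(X_i<x)\le2e^{-K/v}. \tag{8}$$

Let $z=\min_{u\le t_i}Z_u$. Since $Z$ is monotone within frames, this minimum is attained at a frame boundary $\sigma_0$. For $1\le r\le R$, let $\sigma_r$ be the last frame boundary not after $t_i$ at which $Z\le z+rd$. These times are deterministic, and $\sigma_0\le\sigma_1\le\dots\le\sigma_R<t_i$.

At every boundary in $(\sigma_r,t_i]$ we have $Z>z+rd\ge Z_{\sigma_r}$. In particular, the frame starting at $\sigma_r$ raises $Z$. It is therefore short, and

$$z+rd-\lambda K<Z_{\sigma_r}\le z+rd .$$

Hence $Z_{\sigma_r}-Z_{\sigma_{r-1}}>2\lambda x$. Since $Z$ rises by at most $\lambda$ per slot, $\sigma_r-\sigma_{r-1}>2x$.

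Let $E_r$ be the event that each of the $2x$ slots ending at $\sigma_r$ brings more than $M$ arrivals. These events are independent, and each has probability $a^{2x}$. The probability that none occurs is at most $e^{-K}$. A slot delivers at most $M$ packets, so $Y_{\sigma_r}\ge2x$ on $E_r$.

Condition on $E_r$ being the first of these events to occur. This is determined by time $\sigma_r$. With $\theta=\epsilon/v$, consider

$$V_m=\exp\bigl(-\theta(X_m-Z_{t_m}+Z_{\sigma_r})\bigr),\qquad \sigma_r\le t_m\le t_i ,$$

stopped at the first $m$ with $X_m<x$. By (3) and (7), this is a supermartingale, because $-\theta\epsilon L+vL\theta^2=0$.

Its initial value is at most $e^{-2\theta x}$. If the backlog falls below $x$, its value exceeds $e^{-\theta x}$, because $Z_{t_m}\ge Z_{\sigma_r}$. So such a fall has conditional probability at most $e^{-\theta x}\le e^{-K/v}$. This proves (8).

**Step 3: counting good slots.** Since $K$ and $1/\epsilon$ are at most $x$, and $x\le2n/\epsilon^2$, a large enough $C_1$ ensures

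$$T\ge K,\qquad H+\lambda K\le\epsilon T .$$

We divide the first $T$ slots into three classes.

*(i) Slots in long frames.* At most $T/K+1$ long frames are involved. A slot can be good only if at most $b$ packets have arrived since its frame began. The expected number of such slots in one frame is at most $(b+1)/P(A>0)\le n/a$. This class contributes at most $2\epsilon T/a$ good slots in expectation.

*(ii) Slots in short frames that start with $Q\ge H$.* If such a frame starts with at least $x$ packets, the backlog throughout it is at least $x-MK>K>b$. By (8), this class contributes at most $2e^{-K/v}T\le2v\epsilon T$.

*(iii) Slots in the remaining short frames.* Let $T_o$ be their number. The quantity $\min(Q_t,H+\lambda K)$ rises by exactly $\lambda$ in each of these slots. It falls by at most $\Phi^*-\lambda$ in any other slot. Therefore

$$\lambda T_o-(\Phi^*-\lambda)(T-T_o)\le H+\lambda K ,$$

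which gives

$$T_o\le(1-\rho+3\epsilon/\Phi^*)\,T .$$

Since $Q$ increases during short frames, any two maximal intervals of this class are separated by a long frame. So there are at most $T/K+1$ such intervals, and each starts at a frame boundary.

The intervals shorter than $n$ contain at most $n(T/K+1)\le2\epsilon T$ slots in total. In every other interval, Lemma 1 bounds the expected fraction of good slots by $\bar F(n,b)$.

Adding the three contributions, and enlarging $C_1$ if necessary, proves the lemma. ∎

### B. A matching construction

In this subsection the arrivals are light-tailed. We first drain a bounded backlog at nearly the optimal net rate $\eta$.

**Lemma 4.** *Let $0<\epsilon\le\min(1,\eta/4)$, and let $h\ge w\ge C/\epsilon$ be integers, with $C$ large enough. There is a deterministic sequence of frames of total length at most $h/(\eta-2\epsilon)$ with the following property. From any backlog at most $h$, it leaves at most $w$ packets, except with probability at most $h\,e^{-c\epsilon^2w}$.*

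We call this sequence a *drain from $h$ to $w$*.

*Proof.* Put $h_0=h$. While $h_j>w$, define

$$L_j=\lceil h_j/\alpha^*\rceil,\qquad h_{j+1}=h_j-\lceil(\eta-2\epsilon)L_j\rceil .$$

Start frame $j$ with exactly $h_j$ packets. Since $|h_j/L_j-\alpha^*|\le\alpha^*/L_j$, Lemma 2 shows that the frame delivers at least $\Phi^*L_j-M(1+\alpha^*)$ packets on average.

For large $C$ we have $\epsilon L_j\ge M(1+\alpha^*)+1$. The mean backlog after the frame is then at most

$$h_j-(\eta-\epsilon)L_j-1\le h_{j+1}-\epsilon L_j .$$

In particular, $h_{j+1}>0$. By (4), the backlog exceeds $h_{j+1}$ with probability at most $\exp(-\epsilon^2w/(4v\alpha^*))$. By Lemma 1, the same bound holds for any starting backlog below $h_j$.

There are at most $h$ frames, and $(\eta-2\epsilon)\sum_jL_j\le h$. A union bound finishes the proof. ∎

A *block of length $T$* is a finite sequence of frames whose lengths sum to $T$. Let $G(T,b,h)$ be the largest expected fraction of good slots over such blocks, starting from $\lfloor h\rfloor$ packets. By Lemma 1, $G$ is nonincreasing in $h$, and $F(T,b)\ge G(T,b,h)$.

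**Lemma 5.** *There are constants $\epsilon_2,C_2>0$, with $C_2\epsilon_2\le1/2$, having the following property. If $0<\epsilon\le\epsilon_2$, and the integers $T\ge3$ and $n$ satisfy $C_2\epsilon^{-3}\ln T\le n\le\epsilon T$, then*

$$G(T,b,\epsilon T)\ge(1-C_2\epsilon)(1-\rho)\,G(n,b,\epsilon n), \tag{9}$$

$$G(T,b,\epsilon T)\ge1-C_2\epsilon-C_2n/b\qquad(b\ge1). \tag{10}$$

*Proof.* Take $\epsilon_2\le\min(1,\eta/4)$ and put $w=\lfloor\epsilon n\rfloor$. For large $C_2$, Lemma 4 applies with this $w$.

Begin with a drain from $\lfloor\epsilon T\rfloor$ to $w$. It takes at most $2\epsilon T/\eta$ slots. Then repeat the following *round* as often as it fits:

- a block of length $n$ attaining $G(n,b,\epsilon n)$;
- a drain from $\lfloor(\Lambda+2\epsilon)n\rfloor$ to $w$.

Fill any remaining slots with one frame. The length $n'$ of a round satisfies

$$n'\le n+\frac{(\Lambda+2\epsilon)n}{\eta-2\epsilon}=\frac{n}{(1-\rho)(1-2\epsilon/\eta)} . \tag{11}$$

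Thus $n'\le Cn$, and the rounds cover all but $C\epsilon T$ slots.

Suppose a round starts with at most $w$ packets. It ends with at most $w$ packets unless its first $n$ slots bring more than $(\Lambda+\epsilon)n$ arrivals or its drain fails. Bound the first event by (4) with $h=0$, and the second by Lemma 4. Including the initial drain, the probability that some round starts with more than $w$ packets is at most

$$CTe^{-c\epsilon^3n}\le C/T\le C\epsilon ,$$

provided $C_2$ is large.

Given that a round starts with at most $w$ packets, its first $n$ slots contain at least $nG(n,b,\epsilon n)$ good slots in expectation. Together with (11), this gives (9).

Under the same condition, the expected backlog in each slot of the round is at most $w+\Lambda n'\le Cn$. Markov's inequality gives (10). Finally, decrease $\epsilon_2$ so that $C_2\epsilon_2\le1/2$. ∎

### C. Iterating the recursions

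*Proof of Theorem 2.*

**Part 1.** Fix $\epsilon\le\epsilon_1$. Put $m_0=T$ and $m_{j+1}=\lfloor\epsilon^2\ln m_j/C_1\rfloor$. Then $m_k\sim(\epsilon^2/C_1)\ln^{(k)}T$. For large $T$, all of $m_1,\dots,m_k$ are therefore at least $b_T+M$. Applying Lemma 3 $k$ times gives

$$F(T,b_T)\le(1-\rho)^k+C_1\epsilon/\rho .$$

Let $T\to\infty$ and then $\epsilon\to0$.

**Part 2.** Fix $\epsilon\le\epsilon_2$. Put $m_0=T$ and $m_{j+1}=\lceil C_2\epsilon^{-3}\ln m_j\rceil$. For large $T$, Lemma 5 applies to each pair $(m_j,m_{j+1})$ with $j\le k$. Use (9) for $j<k$ and (10) for $j=k$ to obtain

$$F(T,b_T)\ge\bigl((1-C_2\epsilon)(1-\rho)\bigr)^k\bigl(1-C_2\epsilon-C_2m_{k+1}/b_T\bigr).$$

Since $m_{k+1}=o(b_T)$, letting $T\to\infty$ and then $\epsilon\to0$ proves the claim.

**Part 3.** Fix $\epsilon\le\epsilon_1$ with $C_1\epsilon\le\rho/2$, and take $b=\lfloor\epsilon^2\ln T/C_1\rfloor-M$. Lemma 3 gives $F(T,b)\le1-\rho/2$. The mean backlog is therefore at least $\rho b/2$.

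For the upper bound, use a constant frame length $L=\lceil C\ln T\rceil$ with $C$ large. By (2), (4) and Lemma 1, a frame that starts with at most $\lfloor\alpha^*L\rfloor$ packets ends above that level with probability at most $e^{-cL}\le T^{-3}$.

So, except with probability $T^{-2}$, every frame starting before time $T$ starts with at most $\alpha^*L$ packets. On the exceptional event, bound $Y_t$ by the total number of arrivals and use the Cauchy–Schwarz inequality. This gives $EY_t\le(\alpha^*+\Lambda)L+C$ for $t\le T$. ∎

To iterate an unbounded number of times, we need the following fact, proved in Appendix B.

**Lemma 6.** *If $n_0,\dots,n_k\ge7^{42}$ satisfy $\exp(n_j^{1/6})\le n_{j+1}\le\exp(n_j^6)$ for all $j<k$, then $|\log^*n_k-\log^*n_0-k|\le1$.*

*Proof of Theorem 3.* Let $n^*\ge7^{42}$ be a sufficiently large integer constant.

**Step 1: upper bound.** Put $n_0=\max(b+M,n^*)$ and $n_{j+1}=\lceil\exp(n_j^4)\rceil$. Lemma 3 with $\epsilon=1/n_j$ gives

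$$\bar F(n_{j+1},b)\le(1-\rho)\bar F(n_j,b)+C_1/n_j .$$

Consequently,

$$\bar F(n_k,b)\le(1-\rho)^k\Bigl(1+C_1\sum_{j\ge0}\frac{(1-\rho)^{-j-1}}{n_j}\Bigr)\le C(1-\rho)^k .$$

The series is bounded uniformly in $b$, since $n_j$ dominates an exponential tower of height $j$.

If $T<n_0$, then $D(T,b)\le C$ and the claim is trivial. Otherwise choose $k$ with $n_k\le T<n_{k+1}$. Lemma 6 gives $D(T,b)\le k+C$, and the upper bound follows.

**Step 2: lower bound.** Put $B=\max(n^*,\,b/(2\Lambda+2))$ and $m_0=T$. While $m_j\ge B$, define

$$\delta_j=1/\ln m_j,\qquad m_{j+1}=\lceil(\ln m_j)^5\rceil .$$

For large $n^*$ we have $m_{j+1}\le\sqrt{m_j}$, and Lemma 5 applies to $(m_j,m_{j+1})$ with $\epsilon=\delta_j$.

Let $k$ be the first index with $m_k<B$, and set $\delta_k=1$. The $\delta_j$ increase, so (9) yields

$$G(m_j,b,\delta_jm_j)\ge(1-C_2\delta_j)(1-\rho)\,G(m_{j+1},b,\delta_{j+1}m_{j+1})\qquad(j<k).$$

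Also $\sum_{j<k}\delta_j\le2/\ln n^*$. For large $n^*$, the product of the factors $1-C_2\delta_j$ is thus at least $1/2$.

We next show that $G(m_k,b,m_k)\ge c$.

- If $m_k<n^*$, use a single frame. With probability at least $c$, all packets choose distinct slots and nothing arrives. The last slot is then good.
- Otherwise $m_k<b/(2\Lambda+2)$. Then $EY_t\le(1+\Lambda)m_k<b/2$ throughout any block of length $m_k$, and Markov's inequality applies.

If $k\ge1$, apply Lemma 6 to $m_{k-1},\dots,m_0$. Since $m_{k-1}\ge B$, it gives $k\le D(T,b)+C$. This inequality is trivial for $k=0$. We conclude that $F(T,b)\ge c(1-\rho)^{D(T,b)}$ for all $T$. For $T\ge3$ we have shown the stronger bound

$$G(T,b,T/\ln T)\ge c(1-\rho)^{D(T,b)} . \tag{12}$$

**Step 3: one schedule for all horizons.** Open with one frame of large constant length, and then proceed in stages. A stage starting at time $\tau$ has two parts:

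- a drain from $\lceil2\Lambda\tau\rceil$ to $\lfloor\tau/\ln\tau\rfloor$, with $\epsilon=\epsilon_2$;
- a block attaining $G(\tau,b,\tau/\ln\tau)$.

The stage ends between times $2\tau$ and $C\tau$.

Since $EY_\tau\le\Lambda\tau$, the backlog at time $\tau$ is at most $2\Lambda\tau$ with probability at least $1/2$. The drain then succeeds with probability at least $1/2$. By (12), the stage contains at least $c\tau(1-\rho)^{D(\tau,b)}$ good slots in expectation.

For large $T$, the last stage completed by time $T$ starts at some $\tau\in[cT,T]$. Since $D(\tau,b)\le D(T,b)$, the claim follows. ∎

### D. Necessary features of a blind generator

*Proof of Theorem 4.* Let $\pi$ be the stationary law of $(X_i,J_i)$.

**Step 1: infinite mean.** Suppose that $E_\pi L<\infty$, and choose $b$ with $\pi(X\le b)>0$. Start the chain at a fixed recurrent state. Every $i\ge1$ with $X_i\le b$ supplies a good slot $t_i$. By the ergodic theorem, the fraction of good slots almost surely has lower limit at least $\pi(X\le b)/E_\pi L>0$.

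Fatou's lemma and Lemma 1 then give $\liminf F(T,b)>0$. This contradicts Theorem 3.

**Step 2: memory.** Suppose that the frame lengths are i.i.d., and put $p(y)=P(L>y)$. By Step 1, $EL=\infty$, so $y^2p(y)$ is unbounded. Hence there are arbitrarily large $x$ such that

$$y^2p(y)\le2x^2p(x)\qquad\text{for all }0\le y\le x .$$

For such an $x$, put $\kappa=\max(1,4/\Lambda)$, $h=x/\kappa$ and $\psi(y)=\min((y-h)^+,h)$. In stationarity, $L$ is independent of the backlog $X$ at the start of the frame. The expected increase of $\psi(X)$ over a frame equals its expected decrease.

The increase equals $h$ if $X\le h$ and at least $2h$ packets arrive. By Chebyshev's inequality, for large $x$ the expected increase is therefore at least

$$\tfrac12\,h\,\pi(X\le h)\,p(x).$$

The decrease is at most $\min(h,S)\mathbf 1\{X>h\}$. By (2) and the bound $ue^{-1/(2u)}\le Cu^3$, its expectation is at most

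$$Ch\,\pi(X>h)\,E\min\bigl(1,(L/h)^3\bigr).$$

By the choice of $x$,

$$E\min\bigl(1,(L/h)^3\bigr)=3h^{-3}\int_0^hy^2p(y)\,dy\le6\kappa^2p(x).$$

Thus $\pi(X\le h)\le C\pi(X>h)$ for arbitrarily large $h$. This is impossible for a probability law. ∎

## VII. Conclusion

For arrivals satisfying (1), the ergodicity region of [1] can be attained with no backlog information at all. Ergodicity at frame boundaries therefore does not guarantee good behaviour in slot time. There, every blind schedule loses a fraction $\rho$ of the remaining time at each iterated-logarithmic scale. For light-tailed arrivals this loss is exact, and it produces the law $(1-\rho)^{\log^*T}$.

The slot-time results are asymptotic, and we have not optimised their constants. We leave open whether Theorem 1 extends to infinite variance, and what the optimal slot-time law is for heavy-tailed arrivals. Our bounds also do not cover variants in which packets may skip frames.

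## Appendix A: Proof of Lemma 2

Let $n_1,\dots,n_L$ be the slot occupancies, and put $f(x)=x\mathbf 1\{x\le M\}$. Then $S=\sum_lf(n_l)$, and each $n_l$ has law $\mathrm{Bin}(h,1/L)$.

If $\Pi$ is Poisson with mean $\alpha$, then $\Phi(\alpha)=Ef(\Pi)$ and $\Phi'(\alpha)=E[f(\Pi+1)-f(\Pi)]$. Since $0\le f\le M$, we get $|\Phi'|\le M$.

The total variation distance between $\mathrm{Bin}(h,p)$ and the Poisson law of mean $hp$ is at most $p$ [16]. This gives the first bound in (2). The second follows from

$$P(n_l\le M)\le2^ME2^{-n_l}=2^M\Bigl(1-\frac1{2L}\Bigr)^h .$$

Write $S=S_1-S_2$, where

$$S_1=\sum_l\min(n_l,M),\qquad S_2=\sum_lM\mathbf 1\{n_l>M\}.$$

Multinomial counts are negatively associated [17]. In particular, $E\prod_l\varphi(n_l)\le\prod_lE\varphi(n_l)$ for every nonnegative monotone function $\varphi$.

The summands of $S_1$ and $S_2$ are monotone in $n_l$ and lie in $[0,M]$. Hoeffding's lemma therefore gives, for $k=1,2$ and every real $\theta$,

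$$Ee^{\theta(S_k-ES_k)}\le e^{M^2L\theta^2/8}.$$

By the Cauchy–Schwarz inequality, $Ee^{\theta(S-ES)}\le e^{M^2L\theta^2/2}$. In particular, $\operatorname{Var}S\le M^2L$.

The arrivals are independent of $S$. For $\theta\ge0$, the inequality $e^{-y}\le1-y+y^2/2$, valid for $y\ge0$, gives

$$Ee^{-\theta(A-\Lambda)}\le e^{\theta^2EA^2/2}.$$

This proves (3).

For light-tailed arrivals, we also have $Ee^{\theta(A-\Lambda)}\le e^{C\theta^2}$ for small $\theta\ge0$. After enlarging $v$, the exponential bound in (3) holds for all $|\theta|\le1/v$. Chernoff's bound with parameter $\epsilon/(2v)$ gives (4). ∎

## Appendix B: Proof of Lemma 6

Since $n_j\ge7^{42}$, we have

$$n_{j+1}^7\le\exp(7n_j^6)\le\exp(n_j^7),\qquad n_{j+1}^{1/7}\ge\exp(n_j^{1/6}/7)\ge\exp(n_j^{1/7}).$$

The function $\log^*$ is nondecreasing and satisfies $\log^*e^y=1+\log^*y$ for $y>0$. Hence

$$k+\log^*\bigl(n_0^{1/7}\bigr)\le\log^*n_k\le k+\log^*\bigl(n_0^7\bigr).$$

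Finally, $y^7\le e^y$ holds for both $y=n_0$ and $y=n_0^{1/7}$. So $\log^*(n_0^{1/7})$ and $\log^*(n_0^7)$ each differ from $\log^*n_0$ by at most one. ∎
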